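# A SHORT PROOF OF THE SEQUENTIAL FORMULA FOR THE SUBDIFFERENTIAL OF AN INTEGRAL SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the qualification-free formulas of Ioffe and of Lopez and Thibault for the subdifferential of an integral sum of convex functions. The setting is theirs: a finite measure, a separable Banach space, and a normal convex integrand with a suitably integrable affine minorant. All the estimates come from one application of the Brøndsted–Rockafellar theorem in $L^p$, $1\le p\le\infty$, for a norm whose unit ball is a thickened set of constant functions. We obtain sequences when the space is reflexive and nets in general.

*2020 Mathematics Subject Classification.* 49J52, 28B20, 46N10.

*Key words and phrases.* Normal integrand, subdifferential, integral functional, Brøndsted–Rockafellar theorem, equivalent norm.

## 1. Introduction

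Let $(T,\mathcal T,\mu)$ be a finite measure space, $X$ a real separable Banach space, and $f:T\times X\to\mathbb R\cup\{+\infty\}$ a normal convex integrand. We consider the integral sum

$$I_f(x)=\int_T f(t,x)\,d\mu(t).\tag{1.1}$$

Under a qualification condition, its subdifferential is given by

$$\partial I_f(\bar x)=\int_T\partial f_t(\bar x)\,d\mu(t)+N(\operatorname{dom}I_f,\bar x),\tag{1.2}$$

see [8]. In general (1.2) fails, and one tries instead to write each $\bar x^*\in\partial I_f(\bar x)$ as

$$\bar x^*=\lim_n\int_T u_n^*(t)\,d\mu(t),\qquad u_n^*(t)\in\partial f_t(u_n(t))\ \text{ a.e.},\tag{1.3}$$

with $u_n\to\bar x$ in $L^p(T,X)$. Suppose that $f$ has an affine minorant as in (2.1) below. For $p<\infty$, Ioffe [7] proved (1.3) with norm convergence when $X$ is reflexive, and with weak-star convergent nets otherwise. He used smooth renorming and regularization by infimal convolution.

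Lopez and Thibault [11] viewed $I_f$ as the restriction to constant functions of an integral functional on $L^p(T,X)$. They then invoked Thibault's sequential chain rule [13] (see also [6]) and Rockafellar's formulas for conjugates of integral functionals [12]. This also gave a version for $p=\infty$, with singular terms. Correa, Hantoute and Pérez-Aros later derived sequential formulas from $\varepsilon$-subdifferential calculus and measurable selections [3], and from robust infima and the Borwein–Preiss principle [4]. The paper [4] works in separable Asplund spaces, allows nonconvex integrands, and has a formula for $p=\infty$ without singular terms. We do not recover those extensions.

Our purpose is to prove the three sequential theorems of [11], namely Theorems 3.2, 4.2 and 5.2 there, by one short argument. We keep the passage to $L^p$ from [11]. After translating and subtracting an affine function, the integral functional vanishes at $0$ and is nonnegative on the constants. If $K$ is a weakly compact convex symmetric set of constants, then $0$ remains an approximate minimizer on a thickened set

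$$D=K+\rho B_{L^p}.$$

We take $D$ as a new unit ball. The Brøndsted–Rockafellar theorem gives a point and a subgradient that are both small for this norm, and their smallness yields all the required limits at once. No conjugate function, $\varepsilon$-subdifferential calculus, chain rule, penalization or regularization is needed. Beyond basic functional analysis and integration, we quote only that theorem, Castaing's representation, and the description of the dual of $L^p(T,X)$.

The ingredients have earlier sources. Renorming in the Brøndsted–Rockafellar theorem is a device of Borwein [1]. Norms with unit balls of this shape occur in [5]. Infima over thickened sets are the uniform, or robust, infima of [10, 4]. Lemma 2.2 is the usual decomposability argument of [12, 2], and the statement of Lemma 3.1 is essentially the case of a subspace in [13]. What we contribute is the proof of that lemma by the choice of $D$, and the resulting short route to the theorems.

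## 2. Preliminaries

Throughout, $X$ is a real separable Banach space and $0<\mu(T)<\infty$. Replacing $(\mu,f)$ by $(\mu/\mu(T),\mu(T)f)$, we may assume that $\mu(T)=1$. We fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, put $Y:=L^p(T,X)$, and identify $X$ isometrically with the constant functions in $Y$. The closed unit ball of a space $Z$ is denoted by $B_Z$.

Let $L^q_{w^*}(T,X^*)$ be the space of classes of $w^*$-measurable maps $v^*:T\to X^*$ with $\|v^*(\cdot)\|\in L^q(T,\mathbb R)$. It equals $L^q(T,X^*)$ when $X$ is reflexive. Each such map acts on $Y$ by

$$\langle v^*,u\rangle=\int_T\langle v^*(t),u(t)\rangle\,d\mu(t),$$

and the restriction of this functional to $X$ is the weak-star integral $\int_Tv^*\,d\mu$. For $p<\infty$, this pairing identifies $Y^*$ isometrically with $L^q_{w^*}(T,X^*)$; see [9].

That $f$ is a *normal convex integrand* means that each $f_t:=f(t,\cdot)$ is proper, convex and lower semicontinuous (lsc), and that $\{t:\operatorname{epi}f_t\cap U\ne\emptyset\}\in\mathcal T$ for every open $U\subset X\times\mathbb R$. By Castaing's representation [2, Chapter III], there are measurable maps $(y_k,r_k):T\to X\times\mathbb R$, $k\in\mathbb N$, whose values at each $t$ form a dense subset of $\operatorname{epi}f_t$. In particular, $t\mapsto f_t(u(t))$ is measurable whenever $u$ is, because $f_t(u(t))\le r$ if and only if $\inf_k(\|u(t)-y_k(t)\|+|r-r_k(t)|)=0$.

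As in [11], we assume throughout that there are $a^*\in L^q_{w^*}(T,X^*)$ and $\alpha\in L^1(T,\mathbb R)$ such that

$$f(t,x)\ge\langle a^*(t),x\rangle+\alpha(t)\quad\text{for a.e. }t\text{ and all }x\in X.\tag{2.1}$$

Then

$$J(u):=\int_Tf(t,u(t))\,d\mu(t)$$

defines a convex function $J:Y\to\mathbb R\cup\{+\infty\}$ whose restriction to $X$ is $I_f$.

**Lemma 2.1.** *The function $J$ is lsc on $Y$.*

*Proof.* By (2.1), $J$ differs by a continuous affine function from the integral functional of the nonnegative integrand $f(t,x)-\langle a^*(t),x\rangle-\alpha(t)$. That functional is lsc by Fatou's lemma, since every convergent sequence in $Y$ has an a.e. convergent subsequence. $\square$

In the next lemma the sets $T_m$ matter only for $p=\infty$. For $p<\infty$ one takes $T_m=T$ and $v^*=u^*$.

**Lemma 2.2.** *Let $u^*\in\partial J(u)$ and $v^*\in L^q_{w^*}(T,X^*)$. Suppose that there are measurable sets $T_m\uparrow T$ such that $u^*$ and $v^*$ agree on every element of $Y$ that vanishes outside some $T_m$. Then $v^*(t)\in\partial f_t(u(t))$ a.e.*

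*Proof.* The function $t\mapsto f_t(u(t))$ is integrable. Fix $k,m$ and put

$$A:=\{t\in T_m:\ \|y_k(t)\|\le m,\ \ r_k(t)-f_t(u(t))<\langle v^*(t),y_k(t)-u(t)\rangle\}.$$

Let $w\in Y$ equal $y_k$ on $A$ and $u$ elsewhere. Since $f_t(y_k(t))\le r_k(t)$, the inequality $\mu(A)>0$ would give

$$J(w)-J(u)<\langle v^*,w-u\rangle=\langle u^*,w-u\rangle,$$

contradicting $u^*\in\partial J(u)$. So each of these countably many sets is null. Hence, for a.e. $t$, the inequality

$$r-f_t(u(t))\ge\langle v^*(t),y-u(t)\rangle$$

holds at all the points $(y,r)=(y_k(t),r_k(t))$, and by density on all of $\operatorname{epi}f_t$. $\square$

## 3. The sequential formula on a reflexive space

We use the Brøndsted–Rockafellar theorem [14] in the following form.

**Theorem 3.1.** *Let $\psi$ be a proper lsc convex function on a Banach space with norm $|\cdot|$ and dual norm $|\cdot|_*$. If $\varepsilon>0$ and $\psi(0)\le\inf\psi+\varepsilon^2$, then there are $z$ and $z^*\in\partial\psi(z)$ with $|z|\le\varepsilon$ and $|z^*|_*\le\varepsilon$.*

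The main result is the following.

**Theorem 3.2** (Ioffe [7]; see [11, Theorem 3.2]). *Let $X$ be separable and reflexive, $\mu$ finite, $p\in[1,\infty[$, and $f$ a normal convex integrand satisfying (2.1). Let $\bar x\in\operatorname{dom}I_f$. Then $\bar x^*\in\partial I_f(\bar x)$ if and only if there are sequences $(u_n)$ in $L^p(T,X)$ and $(u_n^*)$ in $L^q(T,X^*)$ such that*

- (a) $u_n^*(t)\in\partial f_t(u_n(t))$ *a.e.;*
- (b) $\int_Tu_n^*\,d\mu\to\bar x^*$ *in norm;*
- (c) $\|u_n-\bar x\|_p\to0$ *and* $\int_Tf(t,u_n(t))\,d\mu(t)\to I_f(\bar x)$;
- (d) $\int_T\langle u_n^*(t),u_n(t)-\bar x\rangle\,d\mu(t)\to0$.

*These sequences can be chosen together with points $x_n\in X$, converging in norm to $\bar x$, such that*

- (e₁) $\|u_n-x_n\|_p\to0$;
- (e₂) $\|u_n^*\|_q\,\|u_n-x_n\|_p\to0$, *and hence* $\int_T\|u_n^*(t)\|\,\|u_n(t)-x_n\|\,d\mu(t)\to0$.

The proof rests on one lemma, which holds for every $p\in[1,\infty]$ and does not require reflexivity.

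**Lemma 3.1.** *Let $\bar x^*\in\partial I_f(\bar x)$, $c:=1+\|\bar x^*\|$ and $\varepsilon\in\,]0,1[$. Let $K\subset B_X$ be nonempty, weakly compact, convex and symmetric. Then there are $u\in Y$, $u^*\in\partial J(u)$ and $x\in X$ such that*

- (i) $|\langle u^*,h\rangle-\langle\bar x^*,h\rangle|\le\varepsilon$ *for all* $h\in K$;
- (ii) $\|x-\bar x\|\le\varepsilon$ *and* $\|u-x\|\le\varepsilon$;
- (iii) $\|u^*\|\,\|u-x\|\le c\varepsilon$;
- (iv) $|\langle u^*,u-\bar x\rangle|\le2c\varepsilon$ *and* $|J(u)-I_f(\bar x)|\le2c\varepsilon$.

*Proof.* Extend $\bar x^*$ to $\ell\in Y^*$ with the same norm, and put

$$\varphi(z):=J(\bar x+z)-J(\bar x)-\langle\ell,z\rangle\qquad(z\in Y).$$

This function is convex and lsc, with $\varphi(0)=0$ and $\varphi\ge0$ on $X$.

The set $C:=\{\varphi\le-\varepsilon^2\}$ is closed and convex, hence weakly closed, and it misses the weakly compact set $K$. Thus $C-K$ is closed and does not contain $0$, so it misses $\rho B_Y$ for some $\rho\in\,]0,1]$. In other words,

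$$\varphi>-\varepsilon^2\quad\text{on}\quad D:=K+\rho B_Y.\tag{3.1}$$

The set $D$ is a bounded, convex, symmetric neighborhood of $0$, and it is closed because $K$ is weakly compact. It is therefore the unit ball of an equivalent norm $|\cdot|$ on $Y$, whose dual norm is

$$|z^*|_*=\sup_{h\in K}|\langle z^*,h\rangle|+\rho\|z^*\|.\tag{3.2}$$

Apply Theorem 3.1, in this norm, to $\psi:=\max\{\varphi,-\varepsilon^2\}$. We get $z\in\varepsilon D$ and $z^*\in\partial\psi(z)$ with $|z^*|_*\le\varepsilon$. The point $z$ is interior to $D$, where $\psi=\varphi$, so $z^*\in\partial\varphi(z)$ by convexity. Write $z=k+b$ with $k\in\varepsilon K$ and $\|b\|\le\varepsilon\rho$, and set

$$u:=\bar x+z,\qquad x:=\bar x+k,\qquad u^*:=\ell+z^*\in\partial J(u).$$

Then (ii) is immediate. By (3.2) we have (i), and also

$$\|u^*\|\,\|u-x\|\le(\|\ell\|+\varepsilon/\rho)\,\varepsilon\rho\le c\varepsilon,$$

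which is (iii). Finally, $|\langle z^*,z\rangle|\le|z^*|_*|z|\le\varepsilon^2$. Hence (3.1) and the subgradient inequality give

$$-\varepsilon^2<\varphi(z)\le\varphi(0)+\langle z^*,z\rangle\le\varepsilon^2.$$

The two quantities in (iv) are $\langle z^*,z\rangle+\langle\ell,z\rangle$ and $\varphi(z)+\langle\ell,z\rangle$. Since $|\langle\ell,z\rangle|\le2\varepsilon\|\ell\|$, (iv) follows. $\square$

*Proof of Theorem 3.2.* Let $\bar x^*\in\partial I_f(\bar x)$. Since $X$ is reflexive, Lemma 3.1 applies with $K=B_X$ and $\varepsilon=1/(n+1)$. It gives $u_n$, $x_n$ and $u_n^*\in Y^*=L^q(T,X^*)$. Lemma 2.2 yields (a), and (i) yields (b). Estimates (ii)–(iv) yield $x_n\to\bar x$, (c), (d), (e₁) and the first limit in (e₂). The second limit in (e₂) follows by Hölder's inequality.

Conversely, assume (a)–(d) and let $x\in\operatorname{dom}I_f$. Integrating the subgradient inequality in (a) gives

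$$I_f(x)\ge J(u_n)+\langle u_n^*,x-\bar x\rangle-\langle u_n^*,u_n-\bar x\rangle.\tag{3.3}$$

By (b), (c) and (d), the right side tends to $I_f(\bar x)+\langle\bar x^*,x-\bar x\rangle$. $\square$

## 4. Spaces that are not reflexive

When $B_X$ is not weakly compact, we let $K$ vary.

**Theorem 4.1** (Ioffe [7]; see [11, Theorem 4.2]). *Let $X$ be any separable Banach space, and keep the other hypotheses of Theorem 3.2. Its conclusions hold with nets in place of sequences, with $L^q_{w^*}(T,X^*)$ in place of $L^q(T,X^*)$, and with weak-star convergence in* (b).

*Proof.* Let $\bar x^*\in\partial I_f(\bar x)$. Consider the pairs $(K,n)$, with $K$ as in Lemma 3.1 and $n\in\mathbb N$, ordered by inclusion in $K$ and by size in $n$. This set is directed, because the convex hull of the union of two such sets $K$ is another one.

For each pair, apply Lemma 3.1 with $\varepsilon=1/(n+1)$. Every $h\in B_X$ eventually belongs to $K$, since the segment $[-h,h]$ is an admissible set. So (i) gives weak-star convergence in (b). The remaining assertions follow from Lemma 2.2 and (ii)–(iv) as before. The converse follows from (3.3), which needs only weak-star convergence. $\square$

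The nets just constructed satisfy (b) uniformly on every weakly compact convex symmetric subset of $X$, that is, for the Mackey topology $\tau(X^*,X)$.

## 5. The exponent $p=\infty$

Now let $Y=L^\infty(T,X)$ and, as in [11, Section 5], let the measure space be complete. A functional $s^*\in Y^*$ is *singular* if there are measurable sets $T_m\uparrow T$ such that $s^*$ annihilates every element of $Y$ that vanishes outside some $T_m$. Every $u^*\in Y^*$ can be written as

$$u^*=v^*+s^*,\qquad v^*\in L^1_{w^*}(T,X^*),\quad s^*\text{ singular};\tag{5.1}$$

see [8] and [2, Chapter VIII]. Lemma 3.1 already covers this case, so it remains only to identify the singular part of a subgradient.

**Proposition 5.1.** *If $u^*=v^*+s^*\in\partial J(u)$ is decomposed as in (5.1), then $v^*(t)\in\partial f_t(u(t))$ a.e. and $s^*\in N(\operatorname{dom}J,u)$.*

*Proof.* The first assertion is Lemma 2.2, with the sets $T_m$ associated with $s^*$. For the second, let $w\in\operatorname{dom}J$. Test the subgradient inequality at the function equal to $u$ on $T_m$ and to $w$ elsewhere. Since $s^*$ annihilates $(w-u)1_{T_m}$, we get

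$$\langle s^*,w-u\rangle\le\int_{T\setminus T_m}\big[f_t(w(t))-f_t(u(t))-\langle v^*(t),w(t)-u(t)\rangle\big]\,d\mu(t).$$

The function in brackets is integrable, so the right side tends to $0$ as $m\to\infty$. $\square$

**Theorem 5.1** (Lopez and Thibault [11, Theorem 5.2]). *Let $X$ be separable and reflexive, $\mu$ finite and complete, and $f$ a normal convex integrand satisfying (2.1) with $q=1$. Let $\bar x\in\operatorname{dom}I_f$. Then $\bar x^*\in\partial I_f(\bar x)$ if and only if there are $u_n\in L^\infty(T,X)$ and $u_n^*=v_n^*+s_n^*$, with $v_n^*\in L^1(T,X^*)$ and $s_n^*$ singular, such that*

- (a) $v_n^*(t)\in\partial f_t(u_n(t))$ *a.e. and* $s_n^*\in N(\operatorname{dom}J,u_n)$;
- (b) $\int_Tv_n^*\,d\mu+s_n^*|_X\to\bar x^*$ *in norm;*
- (c) $\|u_n-\bar x\|_\infty\to0$ *and* $\int_Tf(t,u_n(t))\,d\mu(t)\to I_f(\bar x)$;
- (d) $\int_T\langle v_n^*(t),u_n(t)-\bar x\rangle\,d\mu(t)+\langle s_n^*,u_n-\bar x\rangle\to0$.

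*These sequences can be chosen together with points $x_n\in X$, converging in norm to $\bar x$, such that*

- (e₁) $\|u_n-x_n\|_\infty\to0$;
- (e₂) $\|u_n^*\|\,\|u_n-x_n\|_\infty\to0$.

*For an arbitrary separable Banach space $X$, the same holds with nets, with $L^1_{w^*}(T,X^*)$ in place of $L^1(T,X^*)$, and with weak-star convergence in* (b).

*Proof.* Let $\bar x^*\in\partial I_f(\bar x)$. Apply Lemma 3.1 with $\varepsilon=1/(n+1)$, taking $K=B_X$ if $X$ is reflexive and using the directed set of Section 4 otherwise. Decompose the resulting subgradients by (5.1). Proposition 5.1 gives (a), and (i)–(iv) give all the limits.

Conversely, let $x\in\operatorname{dom}I_f$. Integrating the subgradient inequality in (a) and adding $\langle s_n^*,x-u_n\rangle\le0$ gives (3.3). We pass to the limit using (b), (c) and (d). $\square$

## References

[1] J. M. Borwein, *A note on ε-subgradients and maximal monotonicity*, Pacific J. Math. **103** (1982), 307–314.

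[2] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, Berlin, 1977.

[3] R. Correa, A. Hantoute and P. Pérez-Aros, *Characterizations of the subdifferential of convex integral functions under qualification conditions*, arXiv:1804.10705.

[4] R. Correa, A. Hantoute and P. Pérez-Aros, *Sequential and exact formulae for the subdifferential of nonconvex integral functionals*, arXiv:1803.05521.

[5] W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal. **17** (1974), 311–327.

[6] S. P. Fitzpatrick and S. Simons, *The conjugates, compositions and marginals of convex functions*, J. Convex Anal. **8** (2001), 423–446.

[7] A. D. Ioffe, *Three theorems on subdifferentiation of convex integral functionals*, J. Convex Anal. **13** (2006), 759–772.

[8] A. D. Ioffe and V. L. Levin, *Subdifferentials of convex functions*, Trans. Moscow Math. Soc. **26** (1972), 1–72.

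[9] A. Ionescu Tulcea and C. Ionescu Tulcea, *Topics in the Theory of Lifting*, Springer, Berlin, 1969.

[10] M. Lassonde, *Subdifferential stability and subdifferential sum rules*, arXiv:1812.11464.

[11] O. Lopez and L. Thibault, *Sequential formula for subdifferential of integral sum of convex functions*, J. Nonlinear Convex Anal. **9** (2008), 295–308.

[12] R. T. Rockafellar, *Convex integral functionals and duality*, in Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, pp. 215–236.

[13] L. Thibault, *Limiting convex subdifferential calculus with applications to integration and maximal monotonicity of subdifferential*, in Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc. 27, Amer. Math. Soc., Providence, 2000, pp. 279–289.

[14] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
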